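# A $C_p$-TYPE CRITERION FOR CONVEX-PENALIZED QUANTILE REGRESSION WITH UNKNOWN HETEROSKEDASTIC ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study selection among quantile regression fits with arbitrary convex penalties and arbitrary fixed designs. The responses are independent, with unknown and unequal distributions. Fitted values are confined to a bounded interval that contains the true quantiles and on which the densities are bounded above and below. We give a criterion that needs no density estimate and satisfies an oracle inequality, relative to the best full-sample fit, with leading constant arbitrarily near one. The main remainder is a nonlinear analogue of the sum of squared leverages. Suppose it is at most a small fraction $\alpha$ of the best risk, and the degrees of freedom and number of candidates are not too large. Then the criterion is within a factor $1+O(\sqrt\alpha)$ of the best risk, and no rule can guarantee a better order. Under an entropy bound and a lower bound on the best loss, we also prove that ordinary $K$-fold cross-validation with growing $K$ is asymptotically optimal in Li's sense. This covers the constrained LASSO with bounded regressors and radii, with no sparsity or eigenvalue condition.

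**Key words:** Quantile regression, model selection, heteroskedasticity, LASSO, cross-validation, asymptotic optimality.

**JEL Classification Number:** C14, C21, C52.

## 1. INTRODUCTION

We construct a feasible criterion for choosing among quantile regression (QR) fits, and ask how near to the best fit any selection can come when the error distributions are unknown. Takanashi (2018) posed the problem of selecting the fit closest to the true conditional quantile in weighted squared error, with asymptotic optimality in the sense of Li (1987) as the goal. The criterion proposed there involves the unknown error density. Its analysis assumes i.i.d. errors and a Bahadur representation with uniformly bounded remainder, and leaves penalized fits such as the LASSO aside.

We allow any design, any dimension, any convex penalty, misspecification and heteroskedasticity. We require independence, and density bounds on a bounded interval that contains the fits and the true quantiles. Our main result, Theorem 7, bounds the risk of the selected fit by nearly the best risk, plus terms in the leverage and degrees of freedom of the best candidate and a logarithmic term. Nothing further is required of the other candidates. Proposition 8 shows that the leverage term has the best possible order. Theorem 11 proves Li's optimality for ordinary cross-validation followed by refitting, when the candidates obey an entropy bound and the best loss is not too small.

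These results rest on a stability property of QR that needs no strong convexity: deleting a small random fraction of the responses moves the fit very little, apart from the effect of each response on its own fitted value.

Section 2 describes the problem. Section 3 states the criterion and the results and compares them with earlier work. Section 4 evaluates the bounds in examples. Proofs are in the Appendix.

## 2. DESCRIPTION OF THE SELECTION PROBLEM, DEFINITIONS AND ASSUMPTION

### 2.1. *Basic Framework*

Fix $\tau\in(0,1)$ and let $\rho(z)=z(\tau-\mathbf 1\{z<0\})$. The regressors are fixed, or conditioned on. The response $y_i$ has a continuous distribution function $F_i$ and $\tau$-quantile $q_i$, for $i=1,\dots,n$, with $n\ge3$.

**Assumption 1.** *The $y_i$ are independent and $q_i\in[0,1]$. For some $\kappa\ge2$, each $F_i$ has a density $f_i$ on $[0,1]$ with $1/\kappa\le f_i\le\kappa$, and $F_i(0)\ge1/\kappa$, $1-F_i(1)\ge1/\kappa$.*

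Assumption 1 is in force throughout. After rescaling, $[0,1]$ stands for any known bounded interval. No moments or smoothness are needed, and the $F_i$ may be unrelated to one another.

The letters $C,c$ denote positive constants that depend only on $\tau$ and $\kappa$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_I^2=\sum_{i\in I}v_i^2$.

### 2.2. *The Model Selection Problem*

**Definition 2.** *A candidate $h$ is a proper, lower semicontinuous, convex function $g_h:\mathbb R^n\to(-\infty,\infty]$ that is infinite outside $[0,1]^n$ and does not depend on the responses. For $A\subset\{1,\dots,n\}$, let $\theta^A(h)$ be the minimizer of*

$$\sum_{i\notin A}\rho(y_i-\theta_i)+g_h(\theta) \tag{2.1}$$

*with smallest norm. The full-sample fit is $\hat\theta(h)=\theta^{\emptyset}(h)$.*

We select from a finite set $H$ of candidates, and omit $h$ when one candidate is under discussion.

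**Example 3.** *For a design matrix $X$, put $g(\theta)=\min\{P(\beta):X\beta=\theta\}$ on $[0,1]^n$. Taking $P=0$ and varying the columns of $X$ gives subset and series selection. Other choices of $P$ give the LASSO, group LASSO, ridge and elastic net, in penalized or constrained form. Kernel QR, trend filtering and convex shape constraints also have the form (2.1).*

The restriction to $[0,1]^n$ changes nothing whenever the unrestricted fit lies there.

### 2.3. *Definition of Loss Function*

Let $\ell_i(t)=\rho(y_i-t)-\rho(y_i-q_i)$. For $t\in[0,1]$ its expectation is

$$L_i(t)=\int_{q_i}^t(F_i(s)-\tau)\,ds=(t-q_i)^2\int_0^1(1-u)f_i(q_i+u(t-q_i))\,du .$$

This is the weighted squared error of Angrist et al. (2006). Takanashi (2018) evaluates the weight at the pseudo-true value. We evaluate it at the fit, so that the loss is exactly the excess check loss.

Put $L(\theta)=\sum_iL_i(\theta_i)$, $L(h)=L(\hat\theta(h))$ and $R(h)=\mathbb E L(h)$. These are sums, not averages. On $[0,1]^n$,

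$$\|\theta-q\|^2/(2\kappa)\le L(\theta)\le n . \tag{2.2}$$

We consider two forms of optimality for a selection $\hat h$, of which the second is Li's:

$$\limsup_{n\to\infty}\frac{\mathbb E L(\hat h)}{\min_hR(h)}\le1, \tag{2.3}$$

$$\frac{L(\hat h)}{\min_hL(h)}\xrightarrow{p}1 . \tag{2.4}$$

### 2.4. *Degrees of Freedom and Leverage*

Let $a_i$ and $b_i$ be the values of $\hat\theta_i$ when $y_i$ is replaced by $-1$ and by $2$, respectively. They do not depend on $y_i$. We call $[a_i,b_i]$ the *window* of observation $i$, and define

$$w_i=b_i-a_i,\qquad \mathrm{df}=\sum_i\mathbb E w_i,\qquad \mathrm{lev}=\sum_i\mathbb E w_i^2 .$$

The width $w_i$ plays the part of the $i$th diagonal element of a hat matrix. Let $S=\{i:\hat\theta_i=y_i\}$ be the set of interpolated observations.

**Lemma 4.** *We have $a_i\le b_i$ and $\hat\theta_i=\min\{\max(y_i,a_i),b_i\}$. Moreover,*

$$\mathbb E\Big[L(\hat\theta)-\sum_i\ell_i(\hat\theta_i)\Big]=\sum_i\mathbb E\int_{a_i}^{b_i}F_i(s)(1-F_i(s))\,ds, \tag{2.5}$$

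*and, for every nonrandom vector $m$,*

$$\frac{\mathrm{df}}{\kappa}\le\mathbb E|S|\le\kappa\,\mathrm{df},\qquad \mathrm{lev}\le8\kappa^2R,\qquad \mathrm{lev}\le4\kappa\,\mathbb E\sum_{i\in S}|\hat\theta_i-m_i| . \tag{2.6}$$

Thus $\mathrm{lev}/R$ is always bounded. It measures the share of the risk caused by each response moving its own fitted value.

## 3. MODEL SELECTION CRITERION

### 3.1. *The Criterion*

For an integer $K\ge2$, assign the observations to folds $A_1,\dots,A_K$ uniformly at random, independently of each other and of the responses. Put $\tilde\theta_i(h)=\theta_i^{A_k}(h)$ for $i\in A_k$, and

$$CV_K(h)=\sum_i\rho(y_i-\tilde\theta_i(h)),\qquad D_K(h)=\|\tilde\theta(h)-\hat\theta(h)\|^2 .$$

Let $\xi=\log(2n^2|H|)$ and $\mathcal K=\{2,4,\dots,2^{\lceil\log_2n\rceil}\}$. For $\lambda>0$, the *guarded $C_p$ criterion* is

$$GC_p(h)=\min_{K\in\mathcal K}\big\{CV_K(h)+\lambda D_K(h)+\lambda K\xi\big\},\qquad \hat h\in\arg\min_{h\in H}GC_p(h).$$

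The excess of $CV_K$ over the training loss estimates the optimism (2.5), as the penalty of Mallows (1973) does for least squares. The term $D_K$ guards against candidates whose cross-validated predictions differ from their full-sample fit. Every term is observable. The choice $\lambda=\log n$ requires no knowledge of $\kappa$.

### 3.2. *Approximate Unbiasedness and Stability*

Let $T=\sum_i\rho(y_i-q_i)$, which does not depend on $h$.

**Lemma 5.** *For each $h$, each $K$ and each $\lambda\ge\kappa$, with probability at least $1-2e^{-\xi}$,*

$$|CV_K(h)-T-L(h)|\le\frac{3\kappa^3}{\lambda}L(h)+\lambda D_K(h)+\lambda K\xi .$$

This is useful only if $D_K$ is small. The objective (2.1) may be piecewise linear, with no curvature at all. Nevertheless the cross-validated predictions are close to the windows.

**Proposition 6.** *For every candidate and every $K\ge2$,*

$$\mathbb E\sum_i\operatorname{dist}\big(\tilde\theta_i,[a_i,b_i]\big)^2\le C\Big(\frac{\mathrm{df}}{K}+\frac{R}{K^2}\Big).$$

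*Consequently $\mathbb E D_K\le2\,\mathrm{lev}+C(\mathrm{df}/K+R/K^2)$.*

### 3.3. *Asymptotic Optimality*

**Theorem 7.** *Under Assumption 1, for every finite set of candidates and every $\lambda\ge6\kappa^3$,*

$$\mathbb E L(\hat h)\le\min_{h\in H}\Big\{\Big(1+\frac C\lambda\Big)R(h)+C\lambda\Big(\mathrm{lev}(h)+\sqrt{\xi\,\mathrm{df}(h)}\Big)\Big\}+C\lambda^2\xi . \tag{3.1}$$

*In particular, let $h^*$ minimize $R(h)$. If*

$$\mathrm{lev}(h^*)+\sqrt{\xi\,\mathrm{df}(h^*)}+\xi=o(R(h^*)), \tag{3.2}$$

*then (2.3) holds whenever $\lambda\to\infty$ slowly enough. If the left side of (3.2) is $o(R(h^*)/\log^2n)$, then $\lambda=\log n$ suffices.*

Suppose that $\mathrm{lev}(h^*)\le\alpha R(h^*)$ for a small fixed $\alpha$, and that the other two terms in (3.2) are negligible. Then $\lambda=\alpha^{-1/2}$ gives the ratio $1+C\sqrt\alpha+o(1)$. No rule can improve this order.

**Proposition 8.** *Let $\kappa\ge2/\min(\tau,1-\tau)$, $0<\alpha\le c$ and $C\le k\le n$. There are two candidates and a finite family of distributions satisfying Assumption 1 with the following properties.*

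*(i) Under each distribution, both candidates have $ck\le R(h)\le k$, $\mathrm{df}(h)\le k$ and $\mathrm{lev}(h)\le\alpha R(h)$.*

*(ii) Every selection rule $\hat h$, possibly randomized, has under one of these distributions*

$$\mathbb E L(\hat h)\ge(1+c\sqrt\alpha)\min_hR(h).$$

So the condition $\mathrm{lev}=o(R)$ cannot be relaxed to $\mathrm{lev}\le\alpha R$ for any fixed $\alpha>0$. It can often be verified from the size of the set in which the fit lies.

**Definition 9.** *A nonrandom set $\Theta\subset[0,1]^n$ has complexity $V\ge1$ if, for every $t\in(0,1]$, it is covered by at most $\exp(V/t^2)$ sup-norm balls of radius $t$.*

**Corollary 10.** *Suppose that, for one candidate $h$, the fit lies in a set of complexity $V$ with probability at least $1-1/n$. Then $\mathrm{df}(h)\le C\sqrt{nV}\log n$, and for $\lambda\ge6\kappa^3$,*

$$\mathbb E L(\hat h)\le\Big(1+\frac C\lambda\Big)R(h)+C\lambda^3\sqrt{(V+\xi)\,\mathrm{df}(h)}+C\lambda^2\xi . \tag{3.3}$$

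*If this candidate is $h^*$ and $n^{1/4}(V+\xi)^{3/4}\log^4n=o(R(h^*))$, then (2.3) holds with $\lambda=\log n$.*

When all the candidates obey such a bound, the guard can be dropped and we can compete with the smallest realized loss. Let $s(h)$ be the largest number of training observations interpolated by any of the fits $\hat\theta(h),\theta^{A_1}(h),\dots,\theta^{A_K}(h)$.

**Theorem 11.** *Under Assumption 1, suppose that every $g_h$ is infinite outside one set $\Theta$ of complexity $V$. Put $W=V\log^2n+\xi$ and*

$$E_K(h)=\frac{\min\{s(h),\sqrt{nW}\}}{K}+KW .$$

*For $C\le K\le n$, with probability at least $1-C/n$,*

$$D_K(h)\le C\{L(h)/K+E_K(h)\}\quad\text{for all }h\in H. \tag{3.4}$$

*If $K\to\infty$ and $\max_hE_K(h)/L(h)\xrightarrow{p}0$, then any minimizer of $CV_K$ satisfies (2.4). In particular, (2.4) holds with $K=\lceil(n/W)^{1/4}\rceil$ whenever*

$$\frac{\min_hL(h)/n}{(W/n)^{3/4}}\xrightarrow{p}\infty . \tag{3.5}$$

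### 3.4. *Remark on Other Criteria*

For least squares, Andrews (1991) extended Li's theorem to heteroskedastic errors under a small-leverage condition. Theorem 7 is a counterpart for QR that includes nonlinear penalized fits. Bellec and Zhang (2021) obtain oracle inequalities for nonlinear estimators tuned by Stein's unbiased risk estimate, with Gaussian errors.

For unpenalized robust regression and QR, Burman and Nolan (1995) and Giessing and He (2019) estimate the optimism through asymptotic expansions. Lu and Su (2015) prove optimality of jackknife averaging for a prediction error that includes the irreducible check loss. The ratios (2.3) and (2.4) exclude that term and so are more demanding.

For penalized QR, $|S|$ is the customary measure of dimension (Koenker et al. (1994), Li et al. (2007)). Information criteria such as that of Zheng et al. (2015) aim to recover a true sparse model. The recent preprint arXiv:2612.41595 studies the variance of cross-validation when dimension and sample size are proportional, including unpenalized QR with Gaussian design and errors.

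General oracle inequalities for cross-validation concern fits computed on *reduced* samples (van der Vaart et al. (2006), Lecué and Mitchell (2012)), and Lemma 5 uses their type of argument. Passing to full-sample fits requires stability. Bousquet and Elisseeff (2002) derive stability from strong convexity, which linear QR and the LASSO lack. Chetverikov et al. (2021) obtain near-optimal rates for the cross-validated least squares LASSO, and Lim and Yu (2016) proposed supplementing cross-validation with a measure of stability. To our knowledge, Proposition 6 and (3.4) are new, as is a feasible full-sample oracle inequality with leading constant near one for general convex-penalized QR with unknown heteroskedastic errors.

Our results concern loss at the design points and use the bounded range in Assumption 1. The optimality statements do not cover a fixed number of folds. We do not know whether the term $\sqrt{\xi\,\mathrm{df}}$ in (3.1) is necessary.

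## 4. FINITE SAMPLE BOUNDS IN EXAMPLES

We evaluate the quantities in the bounds analytically. Throughout this section $|H|$ grows at most polynomially in $n$, and $\lambda=\log n$.

*Subset and series selection.* A linear model of dimension $p$ has $|S|\le p$ almost surely, because independent continuous variables avoid any given proper subspace. By (2.6),

$$\mathrm{df}\le\kappa p,\qquad \mathrm{lev}\le4\kappa p\,\mathbb E\|\hat\theta-m\|_\infty .$$

Hence (2.3) holds if the best model has $p=O(R)$, $R/\log^3n\to\infty$ and $\mathbb E\|\hat\theta-m\|_\infty=o(1/\log n)$ for some nonrandom $m$, such as its pseudo-true fit. The other models may have any dimension.

*The constrained LASSO.* Let $X$ have $p$ columns with $|X_{ij}|\le1$, and impose $\|\beta\|_1\le M$. We use Maurey's sampling argument (see Zhang (2002)). The vector $X\beta$ is the mean of a random vector equal to zero or to $\pm M$ times a column. By Hoeffding's inequality, some average of $\lfloor2M^2t^{-2}\log(2n)\rfloor+1$ such vectors is within $t$ of $X\beta$ in sup norm. Thus we may take

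$$V=(2M^2\log(2n)+1)\log(2p+1).$$

For a grid of bounded radii, cross-validation with the $K$ of Theorem 11 therefore satisfies (2.4) whenever the best average loss is of larger order than

$$\{\log^3n\,\log(2p)/n\}^{3/4}.$$

This holds for every bounded design, whether or not the linear model is correct. For sparse fits, (3.3) reaches smaller risks, since $\mathrm{df}\le\kappa\,\mathbb E\|\hat\beta\|_0$.

*Total variation and monotonicity.* A sequence in $[0,1]^n$ of total variation at most $M$ is within $t$ of a step sequence with at most $1+2M/t$ pieces and values on a grid of spacing $t$. Counting these gives $V\le C(1+M)\log n$. For bounded $M$, the threshold in (3.5) is of order $n^{-3/4}\log^{9/4}n$, below the usual rate $n^{-2/3}$ for these classes.

*Kernel QR.* Take the penalty $\mu\|f\|_{\mathcal H}^2$ for a kernel bounded by one. Let $f_a,f_b$ be the fits that define $a_i,b_i$. Adding their two strong convexity inequalities gives

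$$2\mu\|f_b-f_a\|_{\mathcal H}^2\le w_i\le\|f_b-f_a\|_{\mathcal H}.$$

So $w_i\le1/(2\mu)$, and (3.1) holds with $\mathrm{lev}\le\mathrm{df}/(2\mu)$.

## APPENDIX

## A. PROOFS

We write $\mathbb E_i$ for expectation over $y_i$ alone, and $\tau_*=\min(\tau,1-\tau)$. If $N$ is a sum of independent variables with values in $[0,1]$, then $\mathbb Ee^N\le e^{(e-1)\mathbb EN}$, and so

$$P(N>2\,\mathbb EN+z)\le e^{-z}. \tag{A.1}$$

### A.1. *Proof of Lemmas*

#### A.1.1. *Two properties of the fit*

The fits are measurable, being pointwise limits of the fits obtained by adding $\zeta\|\theta\|^2$ to (2.1) as $\zeta\downarrow0$.

*Invariance.* Let $\theta=\theta^A(y)$. If $y_i'-\theta_i$ and $y_i-\theta_i$ have the same sign (positive, negative or zero) for all $i\notin A$, then $\theta^A(y')=\theta$.

Indeed, the two objectives differ by a constant near $\theta$. So $\theta$ is a local, hence global, minimizer for $y'$. The two convex sets of minimizers agree near $\theta$, so $\theta$ also has the smallest norm in the new set. For linear QR this property is due to Koenker and Bassett (1978).

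*Monotonicity.* Since $\rho$ is finite and convex, optimality gives a subgradient $u^A\in\partial g(\theta^A)$ with $u_i^A=0$ on $A$. For $i\notin A$, it satisfies $u_i^A=\tau$ if $y_i>\theta_i^A$, $u_i^A=\tau-1$ if $y_i<\theta_i^A$, and $u_i^A\in[\tau-1,\tau]$ otherwise. For $A\subset B$, the inequality $\langle u^A-u^B,\theta^A-\theta^B\rangle\ge0$ reads

$$\sum_{i\notin B}(u_i^A-u_i^B)(\theta_i^B-\theta_i^A)\le\sum_{i\in B\setminus A}u_i^A(\theta_i^A-\theta_i^B). \tag{A.2}$$

Every term on the left is nonnegative. We write $u=u^\emptyset$.

#### A.1.2. *Proof of Lemma 4*

Vary $y_i$ alone. By invariance, $\hat\theta_i=a_i$ for all $y_i<a_i$, and $\hat\theta_i=b_i$ for all $y_i>b_i$. This forces $a_i\le b_i$.

Let $y_i\in[a_i,b_i]$. If $y_i<\hat\theta_i$, invariance would give $\hat\theta_i=a_i\le y_i$, a contradiction. Likewise $y_i>\hat\theta_i$ is impossible. So $\hat\theta_i=y_i$.

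It follows that

$$L_i(\hat\theta_i)-\ell_i(\hat\theta_i)=\int_{q_i}^{a_i}(F_i(s)-\mathbf 1\{y_i\le s\})\,ds+\int_{a_i}^{b_i}F_i(s)\mathbf 1\{y_i>s\}\,ds .$$

Applying $\mathbb E_i$ gives (2.5). The first and third parts of (2.6) follow from

$$\mathbb E_i\mathbf 1\{i\in S\}=F_i(b_i)-F_i(a_i),\qquad \int_{a_i}^{b_i}|y-m_i|f_i(y)\,dy\ge\frac{w_i^2}{4\kappa}.$$

Finally, let $r_i=\max(|a_i-q_i|,|b_i-q_i|)$. Given the other responses, $\hat\theta_i$ equals each of $a_i$ and $b_i$ with probability at least $1/\kappa$. Hence, by (2.2),

$$\sum_i\mathbb Er_i^2\le\kappa\,\mathbb E\|\hat\theta-q\|^2\le2\kappa^2R . \tag{A.3}$$

Since $w_i\le2r_i$, the second part follows. □

#### A.1.3. *Proof of Lemma 5*

Condition on the folds and let $Z_k=\sum_{i\in A_k}(\ell_i(\tilde\theta_i)-L_i(\tilde\theta_i))$. For $i\in A_k$, the value $\tilde\theta_i$ depends only on responses outside $A_k$. As a function of $y_i$, $\ell_i(t)$ ranges over an interval of length $|t-q_i|$. Hoeffding's lemma gives

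$$\mathbb E\exp\big\{\pm Z_k/\lambda-\|\tilde\theta-q\|_{A_k}^2/(8\lambda^2)\big\}\le1 .$$

By convexity of the exponential, the same holds with the exponent averaged over $k$. So, with probability at least $1-2e^{-\xi}$,

$$|CV_K-T-L(\tilde\theta)|\le\frac{\|\tilde\theta-q\|^2}{8\lambda}+\lambda K\xi\le\frac{\|\hat\theta-q\|^2+D_K}{4\lambda}+\lambda K\xi .$$

The derivative of $L_i$ is $\kappa$-Lipschitz and vanishes at $q_i$. Therefore

$$|L(\tilde\theta)-L(\hat\theta)|\le\kappa\|\hat\theta-q\|\sqrt{D_K}+\frac\kappa2D_K\le\frac{\kappa^2}{\lambda}\|\hat\theta-q\|^2+\Big(\frac\lambda4+\frac\kappa2\Big)D_K .$$

Add the two bounds, and use (2.2) and $\lambda\ge\kappa$. □

### A.2. *Proof of the Oracle Inequality and Its Sharpness*

#### A.2.1. *Proof of Proposition 6*

Let $A$ contain each index independently with probability $1/K$. Put

$$v_i=\theta_i^{A\cup\{i\}},\qquad e_i=\operatorname{dist}(v_i,[a_i,b_i]),\qquad \delta=\sum_i\mathbb Ee_i^2 .$$

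The triple $(a_i,b_i,v_i)$ depends neither on $y_i$ nor on whether $i\in A$. It has the same law as $(a_i,b_i,\tilde\theta_i)$, so it suffices to bound $\delta$. We apply (A.2) to the pair $\emptyset\subset A$.

*The left side.* Let $i\notin A$. Applied to $A\subset A\cup\{i\}$, (A.2) gives

$$u_i^A(\theta_i^A-v_i)\ge0 .$$

Suppose $b_i<y_i<v_i$. If $\theta_i^A<y_i$, then $u_i^A=\tau$ and this product is negative. So $\theta_i^A\ge y_i$. If $\theta_i^A>y_i$, then $u_i^A=\tau-1$. If $\theta_i^A=y_i$, the display gives $u_i^A\le0$.

Since also $\hat\theta_i=b_i$ and $u_i=\tau$, the $i$th term on the left of (A.2) is at least $\tau(y_i-b_i)$. The case $v_i<y_i<a_i$ is symmetric. In all cases that term is therefore at least

$$U_i=\tau(y_i-b_i)\mathbf 1\{b_i<y_i<v_i\}+(1-\tau)(a_i-y_i)\mathbf 1\{v_i<y_i<a_i\},$$

and $\mathbb E_iU_i\ge\tau_*e_i^2/(2\kappa)$.

*The right side.* Let $i\in A$, so that $\theta_i^A=v_i$. Split $\hat\theta_i-v_i$ at the point of $[a_i,b_i]$ nearest to $v_i$. By Lemma 4,

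$$\tau-\mathbf 1\{y_i\le b_i\}\le u_i\le\tau-\mathbf 1\{y_i<a_i\}.$$

Hence $u_i(\hat\theta_i-v_i)$ is at most

$$U_i'=w_i+(a_i-v_i)_+(\tau-\mathbf 1\{y_i<a_i\})+(v_i-b_i)_+(\mathbf 1\{y_i\le b_i\}-\tau),$$

and $\mathbb E_iU_i'\le w_i+\kappa e_ir_i$.

We have shown that $\sum_{i\notin A}U_i\le\sum_{i\in A}U_i'$. Both $U_i$ and $U_i'$ are independent of $\mathbf 1\{i\in A\}$. Take expectations and use Cauchy–Schwarz and (A.3):

$$\Big(1-\frac1K\Big)\frac{\tau_*}{2\kappa}\,\delta\le\frac1K\Big(\mathrm{df}+\kappa^2\sqrt{2\delta R}\Big).$$

Solving this quadratic inequality in $\sqrt\delta$ gives the first claim. The second follows from $\hat\theta_i\in[a_i,b_i]$. □

#### A.2.2. *Proof of Theorem 7*

If $\lambda>n$, the bound follows from $L\le n$. So let $\lambda\le n$, and put $\varepsilon=3\kappa^3/\lambda\le1/2$.

With probability at least $1-1/n$, the bound of Lemma 5 holds for all $h\in H$ and $K\in\mathcal K$. On this event, for every $h$ and $K$,

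$$(1-\varepsilon)L(\hat h)\le GC_p(\hat h)-T\le(1+\varepsilon)L(h)+2\lambda(D_K(h)+K\xi).$$

The complement contributes at most one to $\mathbb EL(\hat h)$. Therefore

$$\mathbb EL(\hat h)\le(1+4\varepsilon)R(h)+4\lambda(\mathbb ED_K(h)+K\xi)+1 .$$

Take the smallest $K\in\mathcal K$ with $K\ge\max\{\lambda,\sqrt{\mathrm{df}(h)/\xi}\}$. It exists because $\mathrm{df}\le n$. Then

$$\frac{\mathrm{df}}K\le\sqrt{\xi\,\mathrm{df}},\qquad \frac{\lambda R}{K^2}\le\frac R\lambda,\qquad K\xi\le2\lambda\xi+2\sqrt{\xi\,\mathrm{df}} .$$

Proposition 6 now gives (3.1), and the remaining claims follow by taking $h=h^*$. □

#### A.2.3. *Proof of Proposition 8*

Let $\phi=\tau_*/2$. For $q\in[0,1]$, put $F^q(t)=\tau+\phi(t-q)$ on $[0,1]$, and spread the remaining lower and upper mass uniformly on $[-1,0]$ and $[1,2]$. Assumption 1 holds, $F^q$ is affine in $q$, and the loss at $t$ is $\phi(t-q)^2/2$.

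For $i>k$, set $q_i=1/2$ and let both candidates fix $\theta_i=1/2$. For $i\le k$ consider two scenarios:

- In scenario 0, $q_i=1/2$.
- In scenario 1, the $q_i$ are independent and uniform on $\{1/4,3/4\}$.

Since $F^q$ is affine in $q$, the responses have the same joint law in both.

Let $w=\sqrt{\alpha\phi/128}$, which is at most $1/16$ for small $\alpha$. Candidate 1 imposes $\theta_i\in[0,w]$ for $i\le k$, so its fit is $\min\{\max(y_i,0),w\}$. Let $v$ be the mean of $(\hat\theta_i(1)-1/2)^2$, and let $\gamma=\phi w/16$. Candidate 2 fixes

$$\theta_i=t_0=\tfrac12-\sqrt{v-\gamma}.$$

Since $\sqrt v\in[1/2-w,1/2]$ and $\sqrt{v-\gamma}\ge\sqrt v-\gamma/\sqrt v$, we have $t_0\in[0,2w]$.

On the first $k$ coordinates, both fits are at most $1/8$ and $q_i\ge1/4$. Hence $k\phi/128\le R(h)\le k\phi/2$ for every configuration of the $q_i$. Also $\mathrm{df}(h)\le kw$ and $\mathrm{lev}(h)\le kw^2\le\alpha R(h)$. This proves (i).

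The mean of $(\hat\theta_i(1)-q_i)^2-(t_0-q_i)^2$ is $\gamma$ in scenario 0. In scenario 1,

$$\mathbb E[\hat\theta_i(1)\mid q_i]=\int_0^w(1-F^{q_i}(t))\,dt$$

has slope $\phi w$ in $q_i$. The covariance of $\hat\theta_i(1)$ and $q_i$ is therefore $\gamma$, and the mean becomes $\gamma-2\gamma=-\gamma$.

Thus $N=L(1)-L(2)$ has mean $\mu=k\phi^2w/32$ in scenario 0 and $-\mu$ in scenario 1. It is a sum of $k$ independent terms bounded by $2\phi w$, so its standard deviation is at most $2\phi w\sqrt k$. The probability of $\hat h=1$ is the same in both scenarios. Writing $\mathbb E^{(j)}$ for expectation in scenario $j$, we obtain

$$\mathbb E^{(0)}[L(\hat h)-L(2)]+\mathbb E^{(1)}[L(\hat h)-L(1)]\ge\mu-4\phi w\sqrt k\ge\mu/2$$

when $\sqrt k\ge256/\phi$. Some fixed configuration therefore has

$$\mathbb EL(\hat h)-\min_hR(h)\ge\frac\mu4\ge\frac{\phi w}{64}\min_hR(h).$$

This proves (ii). □

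#### A.2.4. *Proof of Corollary 10*

**Lemma 12.** *Let $\Theta$ have complexity $V$, let $I$ be a fixed index set, and let $\eta\in(0,1]$ and $z>0$. Each of the following holds with probability at least $1-e^{-z}$, simultaneously for all $\theta,\theta'\in\Theta$.*

*(a) With $S_\theta=\{i\in I:\theta_i=y_i\}$,*

$$\sum_{i\in S_\theta}|\theta_i-\theta_i'|\le C\big(\eta\|\theta-\theta'\|_I^2+\eta^{-1}\sqrt{V|S_\theta|}+z\big).$$

*(b) If $A$ contains each index independently with probability $1/K$, then*

$$\|\theta-\theta'\|_A^2\le C\big(\|\theta-\theta'\|^2/K+V\log n+z\big).$$

*(c) $\sum_{i\in I}(L_i(\theta_i)-\ell_i(\theta_i))\le C\sqrt{n(V\log^2n+z)}$.*

*Proof.* (a) Let $t_j=2^{-j}$, $j\ge0$, and cover $\Theta$ at radius $\eta t_j/16$. For a pair of centers $m,m'$, put

$$B=\{i\in I:|m_i-m_i'|\ge t_j/4\},\qquad N=\#\{i\in B:y_i\in[0,1],\ |y_i-m_i|\le\eta t_j/16\}.$$

By (A.1) and a union bound, with probability at least $1-e^{-z}$, for all $j$ and all pairs,

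$$N\le\kappa\eta t_j|B|+z_j,\qquad z_j=512V/(\eta t_j)^2+j+1+z .$$

Choose centers for $\theta$ and $\theta'$, and write $\Delta=\theta-\theta'$. Every $i\in S_\theta$ with $|\Delta_i|>t_j/2$ is counted in $N$, and every $i\in B$ has $|\Delta_i|\ge t_j/8$. So, for every $t>0$,

$$\begin{aligned}\sum_{i\in S_\theta}|\Delta_i|&\le t|S_\theta|+\sum_{j:\,t_j>t}\Big(\kappa\eta t_j^2\,\#\{i\in I:|\Delta_i|\ge t_j/8\}+t_jz_j\Big)\\&\le t|S_\theta|+C\Big(\eta\|\Delta\|_I^2+\frac{V}{\eta^2t}+z\Big).\end{aligned}$$

If $S_\theta$ is nonempty, take $t=\eta^{-1}\sqrt{V/|S_\theta|}$.

(b) Use the same sets $B$, with $\eta=1$ and $I=\{1,\dots,n\}$. Now (A.1) gives $|B\cap A|\le2|B|/K+z_j$ for all $j$ and all pairs. Multiply by $t_j^2$ and sum over $t_j>n^{-1/2}$. The coordinates with $|\Delta_i|\le n^{-1/2}$ contribute at most one.

(c) Chain from $q$ to $\theta$ through centers in $[0,1]^n$ at radii $t_1,t_2,\dots$, stopping at the first $t_j\le n^{-1/2}$. The increment of $L_i-\ell_i$ between $t$ and $t'$ is centered and bounded by $|t-t'|$. By Hoeffding's inequality and a union bound, every link at level $j$ contributes at most $Ct_j\sqrt{n(V/t_j^2+j+z)}$. The final remainder is at most $\sqrt n$. Sum over the $O(\log n)$ levels. □

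To prove the corollary, note that $\Theta\cup\{q\}$ has complexity $V+1$. Apply part (a) with $\theta=\hat\theta$ and $\theta'=q$, and integrate the tail in $z$. The event $\hat\theta\notin\Theta$ contributes at most one. By (2.2), (2.6) and Jensen's inequality,

$$\mathrm{lev}\le C\big(\eta R+\eta^{-1}\sqrt{V\,\mathrm{df}}+1\big).$$

Taking $\eta=\lambda^{-2}$ in this bound and substituting into (3.1) gives (3.3).

The right side of (2.5) is at least $\mathrm{df}/\kappa^2$. By part (c), the left side is at most $C\sqrt{nV}\log n$. This bounds $\mathrm{df}$. The last claim follows by substitution in (3.3), noting that its hypothesis and $R\le n$ imply $V+\xi=o(n)$. □

### A.3. *Proof of Theorem 11*

#### A.3.1. *Proof strategy*

We need a form of Proposition 6 that holds for all candidates at once. We obtain it by conditioning on the fits and changing measure. This is a finite-sample analogue of the stopping-set method for Poisson processes (see Zuyev (1999)).

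For one or two fits, define the *cell* of $y$ as the set of $y'$ whose training coordinates have the same signs as those of $y$, relative to the fits at $y$. By invariance, the fits are constant on a cell, so the cells partition $\mathbb R^n$. Each cell is a product of *sides*, which are points or open intervals.

Given the cell, the responses are independent, and $y_i$ has the law $F_i$ conditioned on its side. To see this, fix the set of coordinates whose sides are points, and their values. The corresponding cells are disjoint open boxes in the other coordinates, so there are countably many. The claim follows from Fubini's theorem.

Now let $\Lambda_i\ge0$ satisfy $\mathbb E\Lambda_i(y_i)=1$, and let $\bar\Lambda_i$ be its conditional mean on the $i$th side. Then $\mathbb E\prod_i\bar\Lambda_i=1$, so

$$P\Big(\sum_i\log\bar\Lambda_i>\xi\Big)\le e^{-\xi}. \tag{A.4}$$

For the cell of two fits, (A.4) also holds if $\Lambda_i$ depends on the cell of the first fit and has conditional mean one on its side of that cell. This follows by conditioning on the first cell.

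#### A.3.2. *Two exponential inequalities*

**Lemma 13.** *Fix a candidate and a set $A$, and let $I$ be the complement of $A$. Put*

$$\Delta=\theta^A-\hat\theta,\qquad S^A=\{i\in I:\theta_i^A=y_i\},\qquad \Gamma^A=-\sum_{i\in I}\ell_i(\theta_i^A).$$

*Let $I_0$ consist of the $i\in I$ for which $y_i$ lies in the closed interval between $\hat\theta_i$ and $\theta_i^A$. With probability at least $1-5e^{-\xi}$,*

$$\|\Delta\|_I^2\le C\Big(\sum_{i\in I_0}|\Delta_i|+\xi\Big), \tag{A.5}$$

$$\Gamma^A\le C\big(|S^A|+\|\theta^A-q\|_I^2+\xi\big),\qquad |S^A|\le C\big((\Gamma^A)_++\|\theta^A-q\|_I^2+\xi\big). \tag{A.6}$$

*Proof of (A.5).* Let $\theta,\theta'$ be the two fits in either order. For $i\in I$ whose side in the cell of $\theta$ is $(\theta_i,\infty)$, put

$$\Lambda_i(y)=1-(y-\theta_i)/2\qquad\text{on }(\theta_i,1].$$

On $(1,\infty)$, let $\Lambda_i$ be the constant that makes its conditional mean one. Use the mirror image when the side is $(-\infty,\theta_i)$, and put $\Lambda_i=1$ for all other $i$.

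In the cell of both fits there are three cases for $i\in I$.

- If $\theta_i'$ is strictly between $\theta_i$ and $y_i$, then $\bar\Lambda_i\ge1+\Delta_i^2/(4\kappa)$. For example, when $\theta_i<\theta_i'<y_i$, this follows from $\int_{\theta_i'}^\infty(\Lambda_i-1)\,dF_i=\frac12\int_{\theta_i}^{\theta_i'}(y-\theta_i)\,dF_i$.
- If $i\in I_0$, then $\bar\Lambda_i\ge1-|\Delta_i|/2\ge e^{-|\Delta_i|}$.
- Otherwise the side is unchanged and $\bar\Lambda_i=1$.

By (A.4), with probability at least $1-e^{-\xi}$, the sum of $\Delta_i^2$ over the first case is at most $8\kappa(\sum_{I_0}|\Delta_i|+\xi)$. Every $i\in I\setminus I_0$ with $\Delta_i\ne0$ falls in the first case for one of the two orders. On $I_0$ we have $\Delta_i^2\le|\Delta_i|$. This proves (A.5).

*Proof of (A.6).* Write $\theta=\theta^A$ and $\sigma=1/(2\kappa)$. Put $\Lambda_i^\pm=1$ on $A$, and for $i\in I$ define

$$\Lambda_i^\pm(y)=\begin{cases}1\mp\sigma q_i/F_i(0),&y<0,\\1\pm\sigma/f_i(y),&0\le y\le1,\\1\mp\sigma(1-q_i)/(1-F_i(1)),&y>1.\end{cases}$$

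These functions have mean one and are at least $1/2$. For $t\in[0,1]$, their conditional means on $(-\infty,t)$ and $(t,\infty)$ are, respectively,

$$1\pm\frac{\sigma(t-q_i)}{F_i(t)},\qquad 1\mp\frac{\sigma(t-q_i)}{1-F_i(t)} .$$

Let $\psi_i=\tau-\mathbf 1\{y_i<\theta_i\}$ and $\sigma'=\sigma/(\tau(1-\tau))$. Use $|F_i(t)-\tau|\le\kappa|t-q_i|$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. In the cell of $\theta$ this gives, for $i\in I\setminus S^A$,

$$\log\bar\Lambda_i^\pm\ge\mp\sigma'\psi_i(\theta_i-q_i)-C(\theta_i-q_i)^2 .$$

On $S^A$ we have $\log\bar\Lambda_i^+\ge c$ and $\log\bar\Lambda_i^-\ge-\log2$. Put $\Psi=\sum_{I\setminus S^A}\psi_i(\theta_i-q_i)$. By (A.4), with probability at least $1-2e^{-\xi}$,

$$\max\big\{c|S^A|-\sigma'\Psi,\ \sigma'\Psi-|S^A|\log2\big\}\le C\|\theta-q\|_I^2+\xi . \tag{A.7}$$

From the definition of $\rho$, we have $0\le\Gamma^A-\Psi\le|S^A|+N$, where

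$$N=\sum_{i\in I}|y_i-q_i|\,\mathbf 1\{y_i\text{ is strictly between }q_i\text{ and }\theta_i\}.$$

Given the cell, the terms of $N$ are independent, lie in $[0,1]$, and have means at most $\kappa^2(\theta_i-q_i)^2$. By (A.1), $N\le2\kappa^2\|\theta-q\|_I^2+\xi$ with probability at least $1-e^{-\xi}$. Together with (A.7), this proves (A.6). □

#### A.3.3. *Completion of the proof*

Apply Lemmas 12 and 13 to every fold and candidate, with $z=\xi$ and a small constant $\eta$ fixed below. Apply Lemma 12(a), (c) and Lemma 13 to the full sample as well, and apply Lemma 5 with $\lambda=\kappa$. The total failure probability is at most $CK|H|e^{-\xi}\le C/n$. We work on the remaining event and fix $h$.

Let $I_k$ be the complement of $A_k$, and put

$$\Delta^k=\theta^{A_k}-\hat\theta,\qquad G_k=\sum_{i\in A_k}\big(\ell_i(\theta_i^{A_k})-\ell_i(\hat\theta_i)\big),$$

$$J=\frac1K\sum_k\|\Delta^k\|_{I_k}^2,\qquad \bar s=|S|+\frac1K\sum_k|S^{A_k}| .$$

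If $i\in I_k$ and $y_i$ is strictly between the two fits, then $|u_i-u_i^{A_k}|=1$. By (A.2) and convexity of $\rho$, the sum of $|\Delta_i^k|$ over these indices is at most $G_k$. The other indices of $I_0$ are interpolated by one of the fits, so Lemma 12(a) applies to them.

Choose $\eta$ small enough that the term $\eta\|\Delta^k\|_{I_k}^2$ can be absorbed into the left side of (A.5). Then

$$\|\Delta^k\|_{I_k}^2\le C\Big(G_k+\sqrt{V(|S|+|S^{A_k}|)}+\xi\Big).$$

Use $\sqrt{Vs}\le s/K+KV$ and average over $k$:

$$J\le C\Big(\frac{\sum_kG_k+\bar s}{K}+KW\Big). \tag{A.8}$$

For $K$ above a constant, Lemma 12(b) gives $\|\Delta^k\|_{A_k}^2\le C(\|\Delta^k\|_{I_k}^2/K+W)$. Summing over $k$,

$$D_K\le C(J+KW). \tag{A.9}$$

By Lemma 5 and the first part of (A.6),

$$\sum_kG_k=CV_K-T+\Gamma^\emptyset\le C\big(L(h)+D_K+|S|+K\xi\big).$$

Combining this with (A.8) and (A.9),

$$J+D_K\le C\Big(\frac{L(h)+D_K+\bar s}{K}+KW\Big). \tag{A.10}$$

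We bound $\bar s$ in two ways. By definition, $\bar s\le2s(h)$. Also, since $L_i\ge0$, Lemma 12(c) gives $\Gamma^A\le C\sqrt{nW}$ for $A=\emptyset,A_1,\dots,A_K$. The second part of (A.6) then gives

$$\bar s\le C\big(\sqrt{nW}+L(h)+J+\xi\big).$$

Insert either bound in (A.10). For $K$ above a constant, the terms $J/K$ and $D_K/K$ are absorbed on the left. This proves (3.4).

Now suppose $K\to\infty$ and $\max_hE_K(h)/L(h)\xrightarrow{p}0$. By (3.4), $\max_h(D_K(h)+K\xi)/L(h)\xrightarrow{p}0$. Lemma 5 holds for all $h$ simultaneously with probability tending to one, for any fixed $\lambda\ge\kappa$. Since $\lambda$ is arbitrary,

$$\max_{h\in H}\frac{|CV_K(h)-T-L(h)|}{L(h)}\xrightarrow{p}0,$$

which implies (2.4).

Finally, (3.5) and $L\le n$ imply $W=o(n)$. Thus $K=\lceil(n/W)^{1/4}\rceil$ tends to infinity, and eventually $E_K(h)\le3n^{1/4}W^{3/4}$ for all $h$. The last claim follows. □

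## REFERENCES

Andrews, D. W. K. (1991): "Asymptotic Optimality of Generalized $C_L$, Cross-Validation, and Generalized Cross-Validation in Regression with Heteroskedastic Errors," *Journal of Econometrics*, 47, 359–377.

Angrist, J., V. Chernozhukov, and I. Fernández-Val (2006): "Quantile Regression under Misspecification, with an Application to the U.S. Wage Structure," *Econometrica*, 74, 539–563.

Bellec, P. C. and C.-H. Zhang (2021): "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903.

Bousquet, O. and A. Elisseeff (2002): "Stability and Generalization," *Journal of Machine Learning Research*, 2, 499–526.

Burman, P. and D. Nolan (1995): "A General Akaike-Type Criterion for Model Selection in Robust Regression," *Biometrika*, 82, 877–886.

Chetverikov, D., Z. Liao, and V. Chernozhukov (2021): "On Cross-Validated Lasso in High Dimensions," *The Annals of Statistics*, 49, 1300–1317.

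Giessing, A. and X. He (2019): "On the Predictive Risk in Misspecified Quantile Regression," *Journal of Econometrics*, 213, 235–260.

Koenker, R. and G. Bassett (1978): "Regression Quantiles," *Econometrica*, 46, 33–50.

Koenker, R., P. Ng, and S. Portnoy (1994): "Quantile Smoothing Splines," *Biometrika*, 81, 673–680.

Lecué, G. and C. Mitchell (2012): "Oracle Inequalities for Cross-Validation Type Procedures," *Electronic Journal of Statistics*, 6, 1803–1837.

Li, K.-C. (1987): "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *The Annals of Statistics*, 15, 958–975.

Li, Y., Y. Liu, and J. Zhu (2007): "Quantile Regression in Reproducing Kernel Hilbert Spaces," *Journal of the American Statistical Association*, 102, 255–268.

Lim, C. and B. Yu (2016): "Estimation Stability with Cross-Validation (ESCV)," *Journal of Computational and Graphical Statistics*, 25, 464–492.

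Lu, X. and L. Su (2015): "Jackknife Model Averaging for Quantile Regressions," *Journal of Econometrics*, 188, 40–58.

Mallows, C. L. (1973): "Some Comments on $C_p$," *Technometrics*, 15, 661–675.

Takanashi, K. (2018): "$C_p$-Type Criterion for Quantile Regression," *Keio Economic Studies*, 54, 1–31.

"The Variance of Cross-Validation in the Proportional Regime: Exact Laws and Critical Learners," preprint, arXiv:2612.41595.

van der Vaart, A. W., S. Dudoit, and M. J. van der Laan (2006): "Oracle Inequalities for Multi-Fold Cross Validation," *Statistics & Decisions*, 24, 351–371.

Zhang, T. (2002): "Covering Number Bounds of Certain Regularized Linear Function Classes," *Journal of Machine Learning Research*, 2, 527–550.

Zheng, Q., L. Peng, and X. He (2015): "Globally Adaptive Quantile Regression with Ultra-High Dimensional Data," *The Annals of Statistics*, 43, 2225–2258.

Zuyev, S. (1999): "Stopping Sets: Gamma-Type Results and Hitting Properties," *Advances in Applied Probability*, 31, 355–366.
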